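\documentclass[a4paper,11pt]{article}
\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\med}{med}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{Continuous Truthful Budget Aggregation over Three Projects:\\
The Optimal Loss is $16/27$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Voters with $\ell_1$ preferences propose divisions of a budget among three
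projects. We ask how close a truthful mechanism can stay to the mean of their
proposals, in worst-case $\ell_1$ distance. Caragiannis, Christodoulou and
Protopapas achieved a loss of $2/3+10^{-5}$ and asked whether any truthful
mechanism goes below $2/3$. Later work attained $2/3$ exactly, and showed that it
is optimal among truthful mechanisms that are continuous, anonymous and neutral.

We determine the optimum when no symmetry is imposed. We design a deterministic
truthful mechanism for three projects whose loss is at most
$16/27\approx0.5926$, for any number of voters. It is continuous, anonymous and
proportional, but not neutral. We then use a fixed point argument to prove that
every continuous deterministic truthful mechanism for three projects and $n$
voters has loss at least $16/27-O(1/n)$, and at least $16/27$ when $9$ divides
$n$. The lower bound assumes neither anonymity, neutrality nor unanimity.
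\end{abstract}

\section{Introduction}\label{sec:intro}

In participatory budgeting, the members of a community decide how public money is
spent. We work in the divisible model of Freeman, Pennock, Peters and Wortman
Vaughan~\cite{FPPV}. Each voter proposes a division of the whole budget among the
projects, and a mechanism turns the proposals into one division. A voter's
disutility is the $\ell_1$ distance between the outcome and her ideal division.

The mean of the proposals, also called the \emph{proportional division}, gives
every voter control over an equal share of the money. It also rewards
exaggeration. Suppose that two residents divide a budget among parks, roads and
libraries. The first wants $(100\%,0\%,0\%)$ and the second wants
$(50\%,25\%,25\%)$. The mean is $(75\%,12.5\%,12.5\%)$, but the second resident
gets exactly what she wants by proposing $(0\%,50\%,50\%)$. The \emph{moving
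phantom} mechanisms of~\cite{FPPV} remove such incentives, at the price of
departing from the mean.

Caragiannis, Christodoulou and Protopapas~\cite{CCP} measure this price by the
\emph{$\ell_1$-loss}, the distance between the outcome and the mean. A mechanism
is \emph{$\alpha$-approximate} if its loss never exceeds $\alpha$. Their main
theorem is that, for three projects, the Piecewise Uniform mechanism is
$(2/3+\epsilon)$-approximate with $\epsilon\le10^{-5}$. They prove a lower bound
of $2/3$ for moving phantom mechanisms and of $1/2$ for all truthful mechanisms,
and they ask whether $2/3$ can be beaten.

Subsequent results pointed towards a negative answer. Freeman and
Schmidt-Kraepelin~\cite{FS} removed the $\epsilon$ with their Ladder mechanism.
De Berg, Freeman, Schmidt-Kraepelin and Utke~\cite{BFSU} extended the lower bound
of $2/3$, for an even number of voters, to all truthful mechanisms that are
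continuous, anonymous and neutral. To our knowledge, $1/2$ and $2/3$ remained the
best published bounds without these symmetry assumptions, even for continuous
mechanisms.

\subsection{Our Contribution}

We close this gap for continuous mechanisms. The answer is $16/27$, so neither of
the earlier bounds is tight for them. All our theorems concern deterministic
mechanisms for three projects.

First, we introduce the \emph{Capped Cycle} mechanism. For any number of voters
it is truthful, continuous, anonymous, proportional and $16/27$-approximate
(Theorems~\ref{thm:properties} and~\ref{thm:upper}). This answers the question
of~\cite{CCP}. The mechanism computes a cap for each project, as a median with
suitably placed phantom values. If the caps add up to more than the budget, it
arranges the projects in a cycle. Each voter's share then goes to a project that
she would like to enlarge at the expense of its successor, and money above a cap
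is passed backwards along the cycle. Choosing a direction for the cycle breaks
neutrality. By~\cite{BFSU}, neutrality is incompatible with the other properties
just listed.

Second, we prove that every continuous truthful mechanism for $n\ge9$ voters has
worst-case loss at least $\frac{16}{27}\cdot\frac{9\lfloor n/9\rfloor}{n}$
(Theorem~\ref{thm:lower}). Nothing else is assumed about the mechanism. The lower
bounds of $2/3$ in~\cite{CCP,BFSU} determine the outcome on one symmetric
profile, which is not possible in our generality. Instead, we use Brouwer's
theorem to find profiles with a prescribed outcome. The proof shows that a
hypothetical better mechanism would have to orient the projects cyclically as
well, and derives a contradiction from this structure.

For three projects the $\ell_\infty$ distance is half the $\ell_1$ distance. Our
results therefore also show that, for three projects, the best \emph{project
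fairness} guarantee~\cite{FS} that continuous truthful mechanisms can give for
all $n$ is $8/27$. The Ladder mechanism gives $1/3$. None of our proofs is
computer-aided.

\subsection{Further Related Work}

Medians with phantom values go back to Moulin~\cite{Moulin}. When the caps do not
exceed the budget in total, our mechanism raises its phantoms until the budget is
spent, exactly as in~\cite{FPPV}. Other truthful mechanisms outside the moving
phantom class appear in~\cite{BFSU}. They are continuous, anonymous and neutral,
and so they are subject to the bound of $2/3$.

Letting each voter spend her own share is the idea behind \emph{decomposability}.
Cembrano, Freeman, Schmidt-Kraepelin and Utke~\cite{CFSU} study it in this model,
and relate it to the budget-aggregation games of Becker et al. They prove that no
neutral decomposable mechanism is truthful. They also show that a truthful,
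non-neutral rule of Bei et al., defined for two voters and three projects, is
decomposable (see~\cite[Section~3.1]{CFSU}). Thus it has been observed before
that giving up neutrality can help with three projects. The three cones that
determine where our voters spend are, up to a linear change of coordinates, the
sectors of a tropical line. Balancing points among such sectors underlies the
tropical medians of Com\u{a}neci and Joswig~\cite{CJ}.

\subsection{Roadmap}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:upper} defines and
analyzes the Capped Cycle mechanism. Section~\ref{sec:lower} proves the matching
lower bound, and Section~\ref{sec:discussion} lists open problems.

\section{Preliminaries}\label{sec:prelim}

There are $n$ voters, indexed by $[n]=\{1,\dots,n\}$, and three projects. Project
indices are read modulo $3$, so project $1$ follows project $3$. A
\emph{division} is a point of the triangle
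$\D=\{\x\in[0,1]^3:x_1+x_2+x_3=1\}$. Its boundary $\partial\D$ consists of the
divisions with a zero coordinate. We write $\e_j$ for the division that gives
everything to project $j$, and $\cc=(1/3,1/3,1/3)$. Let $a^+=\max\{a,0\}$.

The distance between two divisions is $d(\x,\y)=\sum_j|x_j-y_j|$. Since the three
differences $x_j-y_j$ add up to zero,
\begin{equation}\label{eq:distance}
d(\x,\y)=2\max_j|x_j-y_j|=2-2\sum_j\min\{x_j,y_j\}.
\end{equation}

A \emph{profile} $\V=(\vv_1,\dots,\vv_n)\in\D^n$ lists the voters' reports, and
$\bar\V=\frac1n\sum_i\vv_i$ is its mean. A \emph{mechanism} is a function
$f:\D^n\to\D$. Its \emph{$\ell_1$-loss} on $\V$ is $\ell(\V)=d(f(\V),\bar\V)$,
and it is \emph{$\alpha$-approximate} if $\ell(\V)\le\alpha$ for all $\V$.

\begin{definition}[Truthfulness]
A mechanism $f$ is \emph{truthful} if
$d(\vv_i,f(\V))\le d(\vv_i,f(\V_{-i},\vv_i'))$ for every profile $\V$, voter $i$
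and division $\vv_i'$.
\end{definition}

A mechanism is \emph{continuous} if $f$ is a continuous function. It is
\emph{anonymous} if it is invariant under renaming the voters, and \emph{neutral}
if it commutes with renaming the projects. It is \emph{proportional} if
$f(\V)=\bar\V$ whenever all reports lie in $\{\e_1,\e_2,\e_3\}$.

The following consequence of truthfulness is standard. Part (b) is the tool
behind the lower bound of $1/2$ in~\cite{CCP}.

\begin{lemma}\label{lem:group}
Let $f$ be truthful, and let $\V'$ be obtained from $\V$ by changing some of the
reports to the same division $\w$.
\begin{enumerate}
\item[(a)] We have $d(\w,f(\V'))\le d(\w,f(\V))$.
\item[(b)] If $\w=f(\V)$, then $f(\V')=f(\V)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Change the reports one at a time. By truthfulness for a voter whose ideal
division is $\w$, no step increases the distance of the outcome from $\w$. This
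gives (a), and (b) is a special case.
\end{proof}

The only outside results that our proofs use are the fixed point theorems of
Brouwer and Kakutani~\cite{Kakutani}. The first says that every continuous map
from $\D$ to $\D$ has a fixed point. The second says that if $\Gamma$ assigns a
nonempty convex subset of $\D$ to each point of $\D$ and has a closed graph, then
$\z\in\Gamma(\z)$ for some $\z$.

\section{Upper Bound}\label{sec:upper}

In this section we describe the mechanism, show that it is well defined and
truthful, and then bound its loss.

\subsection{The Capped Cycle mechanism}

The constant $16/27$ comes from the function $\pi(z)=(1+z)^2/4$. For
$z\in[0,1]$,
\begin{equation}\label{eq:cubic}
(1-z)\,\pi(z)=\frac{8}{27}-\frac{(3z-1)^2(3z+5)}{108}\le\frac{8}{27}.
\end{equation}

For $k\in\{0,\dots,n\}$ and $t\in[0,1]$, define the phantom values
\[
y_k(t)=(1-t)\Big(2\sqrt{k/n}-1\Big)^{+}+t\cdot\frac kn .
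\]
They are nondecreasing in $k$. They are also nondecreasing in $t$, because
$2\sqrt a-1\le a$ for $a\ge0$. Let
\[
M_j(\V,t)=\med\big(v_{1,j},\dots,v_{n,j},y_0(t),\dots,y_n(t)\big).
\]
This median is continuous in $(\V,t)$ and nondecreasing in $t$. We call
$u_j(\V)=M_j(\V,0)$ the \emph{cap} of project $j$.

For a division $\x$, consider the voters who want to move money from project
$j+1$ to project $j$, in a strict and in a weak sense:
\begin{align*}
P_j(\V,\x)&=\{i: v_{i,j}>x_j\text{ and }v_{i,j+1}<x_{j+1}\},\\
W_j(\V,\x)&=\{i: v_{i,j}\ge x_j\text{ and }v_{i,j+1}\le x_{j+1}\}.
\end{align*}

\begin{definition}[Capped Cycle mechanism]\label{def:mechanism}
A division $\x$ is a \emph{phantom division} for $\V$, with time $t\in[0,1]$, if
$x_j=M_j(\V,t)$ for all $j$. It is a \emph{balanced division} for $\V$ if, for
all $j$, we have $x_j\le u_j(\V)$ and
\begin{align}
x_j<u_j(\V)\ &\Longrightarrow\ |P_j(\V,\x)|\le nx_j,\tag{B1}\label{B1}\\
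x_{j+1}<u_{j+1}(\V)\ &\Longrightarrow\ |W_j(\V,\x)|\ge nx_j.\tag{B2}\label{B2}
\end{align}
A division of either kind is \emph{admissible}. The \emph{Capped Cycle} mechanism
returns the admissible division.
\end{definition}

We show below that each profile has exactly one admissible division. Two examples
illustrate the two kinds.

\begin{example}
Let $\V=(\e_1,\cc)$. Here every moving phantom mechanism returns $\cc$ and has
loss $2/3$~\cite{CCP}. Our phantoms at time $0$ are $0$, $\sqrt2-1$ and $1$, so
the caps are $(\sqrt2-1,1/3,1/3)$. In the division
$\x=(\sqrt2-1,\,5/3-\sqrt2,\,1/3)$ only project $2$ is below its cap. Since
$P_2(\V,\x)=\emptyset$ and $|W_1(\V,\x)|=1\ge2x_1$, this division is balanced.
Its loss is about $0.505$.
\end{example}

\begin{example}
Let four voters report $\e_1$ and five voters report $\cc$. As $y_4(0)=1/3$, all
caps equal $1/3$, and $\cc$ is a phantom division with time $0$. The mean is
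$(17/27,5/27,5/27)$, so the loss is $16/27$.
\end{example}

We first collect some facts about the medians. Parts (b) and (c) concern uniform
phantoms and are known; see~\cite{FPPV,CCP}.

\begin{lemma}\label{lem:medians}
Fix a profile $\V$ and a project $j$, and let $u=u_j(\V)$ and $z=M_j(\V,1)$.
\begin{enumerate}
\item[(a)] At most $n\pi(u)$ voters have $v_{i,j}>u$. If $u>0$, at least
$n\pi(u)$ voters have $v_{i,j}\ge u$.
\item[(b)] At most $nz$ voters have $v_{i,j}>z$, and at least $nz$ voters have
$v_{i,j}\ge z$.
\item[(c)] $M_1(\V,1)+M_2(\V,1)+M_3(\V,1)\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M=M_j(\V,t)$. Suppose that $a$ voters have $v_{i,j}>M$ and $b$ voters have
$v_{i,j}\ge M$. If $y_a(t)>M$, then $a$ reports and at least $n+1-a$ phantoms
exceed the median of $2n+1$ values, which is impossible. If $y_b(t)<M$, then
$n-b$ reports and at least $b+1$ phantoms are below the median, which is also
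impossible. Hence $y_a(t)\le M\le y_b(t)$. Taking $t=0$ gives (a), and taking
$t=1$ gives (b).

If (c) fails, every voter has $v_{i,j}>M_j(\V,1)$ for some $j$. By (b), this
gives $n\le n\sum_jM_j(\V,1)<n$, a contradiction.
\end{proof}

The next proof explains the balance conditions in terms of the voters' shares.

\begin{lemma}\label{lem:existence}
Every profile has an admissible division.
\end{lemma}

\begin{proof}
Fix $\V$ and omit it from the notation. If $u_1+u_2+u_3\le1$, a phantom division
exists by Lemma~\ref{lem:medians}(c) and the intermediate value theorem. Assume
now that $u_1+u_2+u_3>1$. We construct a balanced division.

\emph{Spending.} For every $\x$, each voter $i$ belongs to some $W_j(\x)$. This
is clear if $\vv_i=\x$. Otherwise $\vv_i-\x$ has a positive and a negative
coordinate, so somewhere along the cycle a positive coordinate is followed by a
nonpositive one. Moreover, a voter in $P_j(\x)$ belongs to neither $W_{j+1}(\x)$
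nor $W_{j-1}(\x)$. Let
\[
Z(\x)=\Big\{\frac1n\sum_{i}\s_i\;:\;\s_i\in\D,\text{ and }s_{i,j}=0
\text{ whenever }i\notin W_j(\x)\Big\}.
\]
The set $Z(\x)$ is nonempty and convex. The graph of $Z$ is closed, since the
sets $W_j$ are defined by weak inequalities. Every $\z\in Z(\x)$ satisfies
\begin{equation}\label{eq:spending}
|P_j(\x)|\le nz_j\le|W_j(\x)|\qquad\text{for all }j.
\end{equation}

\emph{Trimming.} To \emph{trim} project $j$ means to move whatever it holds above
$u_j$ to project $j-1$. Let $T(\z)$ be the division obtained from $\z$ by
trimming projects $3,2,1,3,2$, in this order. The map $T$ is continuous.

We claim that $T(\z)$ respects all caps. After the third trim only project $3$
can exceed its cap, after the fourth only project $2$, and after the fifth only
project $1$. If project $1$ does, then the fifth trim moved a positive amount,
and hence so did the fourth. Projects $2$ and $3$ are then exactly at their caps.
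The total exceeds $u_1+u_2+u_3>1$, which is impossible.

Let $r_j\ge0$ be the total amount removed from project $j$. Once a positive
amount has been trimmed from a project, it never again holds less than its cap.
Thus $\x=T(\z)$ satisfies
\begin{equation}\label{eq:trimming}
x_j=z_j-r_j+r_{j+1},\qquad\text{and}\qquad r_j=0\text{ whenever }x_j<u_j.
\end{equation}

\emph{Fixed point.} By Kakutani's theorem there is a $\z$ with
$\z\in Z(T(\z))$. Let $\x=T(\z)$. By~\eqref{eq:trimming}, $x_j<u_j$ implies
$z_j\le x_j$, and $x_{j+1}<u_{j+1}$ implies $z_j\ge x_j$. Together
with~\eqref{eq:spending}, this gives~\eqref{B1} and~\eqref{B2}.
\end{proof}

\subsection{Truthfulness}

Uniqueness and truthfulness follow from one lemma. It says that voters who all
want a transfer from project $k$ to project $j$ cannot bring it about by changing
their reports.

\begin{lemma}\label{lem:transfer}
Let $\x$ be admissible for $\V$, and let $\x'$ be admissible for $\V'$. There are
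no projects $j,k$ such that
\begin{enumerate}
\item[(i)] $x'_j>x_j$ and $x'_k<x_k$, and
\item[(ii)] every voter $i$ with $\vv'_i\ne\vv_i$ has $v_{i,j}>x_j$ and
$v_{i,k}<x_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that such $j,k$ exist. By (ii), passing from $\V$ to $\V'$ does not
increase the number of reports above $x_j$ on project $j$. Nor does it increase
the number of reports below $x_k$ on project $k$. Hence, for every $t$,
\begin{align}
M_j(\V',t)>x_j\ &\Longrightarrow\ M_j(\V,t)>x_j,\label{eq:up}\\
M_k(\V,t)\ge x_k\ &\Longrightarrow\ M_k(\V',t)\ge x_k.\label{eq:down}
\end{align}
The following three cases cover all possibilities.

\textbf{Case 1:} \emph{$\x$ is a phantom division with time $t$, and $\x'$ is
balanced or is a phantom division with time at most $t$.} Then
$M_j(\V',t)\ge x'_j>x_j=M_j(\V,t)$, contradicting~\eqref{eq:up}.

\textbf{Case 2:} \emph{$\x'$ is a phantom division with time $t$, and $\x$ is
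balanced or is a phantom division with time at most $t$.} Then
$M_k(\V,t)\ge x_k>x'_k=M_k(\V',t)$, contradicting~\eqref{eq:down}.

\textbf{Case 3:} \emph{both divisions are balanced.} We have
$u_j(\V')\ge x'_j>x_j$ and $u_k(\V)\ge x_k$. So~\eqref{eq:up}
and~\eqref{eq:down} with $t=0$ give
\begin{equation}\label{eq:slack}
x_j<u_j(\V)\qquad\text{and}\qquad x'_k<u_k(\V').
\end{equation}
As there are three projects, either $k=j+1$ or $j=k+1$.

Suppose that $k=j+1$. Then $W_j(\V',\x')\subseteq P_j(\V,\x)$. For voters with an
unchanged report this follows from (i), and for the others from (ii).
By~\eqref{eq:slack} we may apply~\eqref{B2} to $\x'$ and~\eqref{B1} to $\x$, both
with index $j$. We get
\[
nx'_j\le|W_j(\V',\x')|\le|P_j(\V,\x)|\le nx_j,
\]
which contradicts (i).

Suppose that $j=k+1$. A voter in $W_k(\V,\x)$ has $v_{i,k}\ge x_k$, so her report
is unchanged by (ii). By (i) she belongs to $P_k(\V',\x')$. By~\eqref{eq:slack}
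we may apply~\eqref{B2} to $\x$ and~\eqref{B1} to $\x'$, both with index $k$. We
get
\[
nx_k\le|W_k(\V,\x)|\le|P_k(\V',\x')|\le nx'_k,
\]
which again contradicts (i).
\end{proof}

\begin{theorem}\label{thm:properties}
For three projects and any number of voters, the Capped Cycle mechanism is well
defined, truthful, continuous, anonymous and proportional.
\end{theorem}

\begin{proof}
An admissible division exists by Lemma~\ref{lem:existence}. It is unique by
Lemma~\ref{lem:transfer} with $\V'=\V$, since any two distinct divisions satisfy
(i) for some $j,k$. Call it $f(\V)$. Anonymity is immediate from the definition.

\emph{Truthfulness.} Let $\x=f(\V)$ and $\x'=f(\V_{-i},\vv'_i)$, and put
$\delta=d(\x,\x')/2$. From $\x$ to $\x'$, the growing coordinates gain $\delta$
in total and the shrinking coordinates lose $\delta$ in total. By
Lemma~\ref{lem:transfer}, either every growing coordinate $j$ has
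$v_{i,j}\le x_j$, or every shrinking coordinate $k$ has $v_{i,k}\ge x_k$. So on
one of these two sets of coordinates the distance from $\vv_i$ increases by
exactly $\delta$. On the other it decreases by at most $\delta$. Therefore
$d(\vv_i,\x')\ge d(\vv_i,\x)$.

\emph{Continuity.} Let $\V^r\to\V$ and $\x^r=f(\V^r)\to\x$. As $\D$ is compact,
it suffices to show that $\x$ is admissible for $\V$. We pass to a subsequence in
which all $\x^r$ are of the same kind. If they are phantom divisions, we may
assume that their times converge, and then $\x$ is a phantom division. Suppose
that they are balanced. The caps are continuous, so $x_j\le u_j(\V)$ for all $j$.
If a premise of~\eqref{B1} or~\eqref{B2} holds for $(\V,\x)$, it holds for
$(\V^r,\x^r)$ when $r$ is large. For large $r$ we also have
$P_j(\V,\x)\subseteq P_j(\V^r,\x^r)$ and $W_j(\V^r,\x^r)\subseteq W_j(\V,\x)$.
Hence the conclusions of~\eqref{B1} and~\eqref{B2} pass to the limit.

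\emph{Proportionality.} Admissible divisions of both kinds satisfy
\begin{equation}\label{eq:belowuniform}
x_j\le M_j(\V,1)\qquad\text{for all }j.
\end{equation}
If all reports lie in $\{\e_1,\e_2,\e_3\}$, then $M_j(\V,1)=\bar\V_j$. Both sides
of~\eqref{eq:belowuniform} then sum to $1$, so $\x=\bar\V$.
\end{proof}

The outcome can be computed with polynomially many arithmetic operations,
comparisons and square roots. The sum of the medians is piecewise linear in $t$
with $O(n^2)$ breakpoints, which handles phantom divisions. Whether $\x$ is
balanced depends only on how each $x_j$ compares with the $O(n)$ numbers
$v_{i,j}$, $k/n$ and $u_j(\V)$. At least two coordinates of a balanced division
must equal such numbers. Otherwise a small transfer between two coordinates would
contradict uniqueness. This leaves $O(n^2)$ candidates to test.

\subsection{Approximation guarantee}

\paragraph{Overview.}
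By~\eqref{eq:distance}, it is enough to show that no project deviates from its
mean by more than $8/27$. Overfunding is at most $1/4$, as for the proportional
moving phantom mechanisms analyzed in~\cite{FS}. Underfunding is controlled by
the project's own cap when the project reaches it. Otherwise it is controlled by
condition~\eqref{B1} and the cap of the preceding project. Our choice of $\pi$
makes both cases reduce to~\eqref{eq:cubic}.

\begin{theorem}\label{thm:upper}
For three projects and any number of voters, the Capped Cycle mechanism is
$16/27$-approximate.
\end{theorem}

\begin{proof}
Let $\x$ be the outcome on $\V$, and write $u_j=u_j(\V)$. The mechanism commutes
with cyclic shifts of the projects, so it suffices to prove that
$|x_1-\bar\V_1|\le8/27$.

By~\eqref{eq:belowuniform} and Lemma~\ref{lem:medians}(b), at least $nx_1$ voters
report at least $x_1$ on project $1$. Thus $\bar\V_1\ge x_1^2$, and
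$x_1-\bar\V_1\le1/4<8/27$. It remains to bound $\bar\V_1-x_1$.

\textbf{Case 1:} $x_1\ge u_1$. By Lemma~\ref{lem:medians}(a), at most
$n\pi(u_1)$ reports on project $1$ exceed $u_1$, each by at most $1-u_1$. Hence
\[
\bar\V_1-x_1\le\bar\V_1-u_1\le(1-u_1)\pi(u_1)\le8/27.
\]

\textbf{Case 2:} $x_1<u_1$. A phantom division gives every project at least its
cap, so $\x$ is balanced. Let $P=P_1(\V,\x)$ and $Q=\{i:v_{i,3}<x_3\}$. Every
voter satisfies
\begin{equation}\label{eq:pervoter}
v_{i,1}-x_1\le x_2\cdot\mathbf 1\{i\in P\}+x_3\cdot\mathbf 1\{i\in Q\}.
\end{equation}
This is trivial if $v_{i,1}\le x_1$. Otherwise it follows term by term from
$v_{i,1}-x_1=(x_2-v_{i,2})+(x_3-v_{i,3})$.

By~\eqref{B1}, $|P|\le nx_1$. If $x_3>0$, then $u_3\ge x_3>0$, and
Lemma~\ref{lem:medians}(a) gives $|Q|\le n(1-\pi(u_3))\le n(1-\pi(x_3))$. If
$x_3=0$, the last term of~\eqref{eq:pervoter} vanishes. In either case,
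averaging~\eqref{eq:pervoter} and using $x_1x_2\le(1-x_3)^2/4$ yields
\begin{align*}
\bar\V_1-x_1&\le x_1x_2+x_3\big(1-\pi(x_3)\big)\\
&\le\frac{(1-x_3)^2}{4}+x_3-x_3\pi(x_3)
=(1-x_3)\pi(x_3)\le\frac{8}{27}.\qedhere
\end{align*}
\end{proof}

\section{Lower Bound}\label{sec:lower}

In this section we show that no continuous truthful mechanism improves on
Theorem~\ref{thm:upper} for all numbers of voters.

\begin{theorem}\label{thm:lower}
Let $f$ be a continuous truthful mechanism for three projects and $n\ge9$ voters.
If $f$ is $\alpha$-approximate, then
\[
\alpha\ge\frac{16}{27}\cdot\frac{9\lfloor n/9\rfloor}{n}.
\]
\end{theorem}

\paragraph{Overview.}
We assume that the theorem fails and reduce to nine voters. Any four of them can
then secure more than $1/3$ for a project of their choice. We show that this
forces a cyclic orientation. When the others report $\cc$, a group of four or
five voters can raise project $j$ slightly only at the expense of project $j+1$
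(Lemma~\ref{lem:cycle}). From the orientation we obtain two patterns of reports
on which the outcome cannot be $\cc$ (Lemma~\ref{lem:patterns}). Finally, we
build a triangle of profiles, each showing one of the patterns, on which the
outcome must equal $\cc$ somewhere.

We use Brouwer's theorem twice, in the following form.

\begin{lemma}\label{lem:brouwer}
A continuous map $\varphi:\D\to\D$ takes the value $\cc$ if one of the following
holds.
\begin{enumerate}
\item[(a)] For every $\h\in\partial\D$ there is a $j$ with $h_j<1/3$ and
$\varphi_j(\h)>1/3$.
\item[(b)] For every $\h\in\partial\D$ there is a $j$ with $h_j>1/3$ and
$\varphi_j(\h)>1/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\varphi$ avoids $\cc$. Let $\sigma=1$ in case (a) and $\sigma=-1$
in case (b). Send each $\h\in\D$ to the point where the ray from $\cc$ in
direction $\sigma(\varphi(\h)-\cc)$ meets $\partial\D$. This map is continuous,
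so it has a fixed point $\h$. Then $\h\in\partial\D$, and $\h-\cc$ is a positive
multiple of $\sigma(\varphi(\h)-\cc)$. This contradicts the assumed signs in
coordinate $j$.
\end{proof}

\subsection{Reduction to Nine Voters}

Let $q=\lfloor n/9\rfloor$. Suppose that $f$ is continuous, truthful and
$\alpha$-approximate, with $\alpha<16q/(3n)$. Then
\[
\beta:=\frac{\alpha n}{2q}<\frac83 .
\]
Split the voters into nine blocks of size at least $q$. Define a mechanism $g$
for nine voters by letting all of block $i$ submit the report of voter $i$ to
$f$. The mechanism $g$ is continuous, and it is truthful by
Lemma~\ref{lem:group}(a). From now on, profiles have nine voters.

\begin{lemma}\label{lem:excess}
For every profile $\V$ and project $j$,
\begin{equation}\label{eq:excess}
\sum_{i=1}^{9}\big(v_{i,j}-g_j(\V)\big)^+\le\beta .
\end{equation}
In particular, if at least four voters report $\e_j$, then $g_j(\V)>1/3$.
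\end{lemma}

\begin{proof}
Let $\x=g(\V)$. Change to $\x$ every report with $v_{i,j}\le x_j$. By
Lemma~\ref{lem:group}(b), the outcome is still $\x$. In the corresponding profile
for $f$, the mean of project $j$ exceeds $x_j$ by at least
$\frac qn\sum_i(v_{i,j}-x_j)^+$. By~\eqref{eq:distance} this is at most
$\alpha/2$, which proves~\eqref{eq:excess}. If four voters report $\e_j$, then
$4(1-x_j)\le\beta<8/3$, so $x_j>1/3$.
\end{proof}

\subsection{A Cyclic Orientation of the Projects}

Call a set $S\subseteq[9]$ a \emph{coalition} if it has four or five members. The
complement of a coalition is again a coalition. Let
\[
O_S=\{g(\V):\vv_i=\cc\text{ for all }i\notin S\}
\]
be the set of outcomes that $S$ can obtain when everybody else reports $\cc$. Our
first step is to find, on each side of the triangle, a point for which no outcome
in $O_S$ is better than $\cc$.

\begin{lemma}\label{lem:side}
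For every coalition $S$ and project $l$, we have $\cc\in O_S$, and there is a
division $\w$ with $w_l=0$ such that
\begin{equation}\label{eq:side}
\sum_{j\ne l}\big(\min\{w_j,y_j\}-\min\{w_j,1/3\}\big)\le0
\qquad\text{for all }\y\in O_S.
\end{equation}
\end{lemma}

\begin{proof}
Rename the projects so that $l=3$. For $\h\in\D$, let $H=\max_jh_j$. Let
$\varphi(\h)$ be the outcome when the voters in $S$ and the voters outside $S$
report, respectively,
\[
\frac{h_2}{H}\,\e_1+\Big(1-\frac{h_2}{H}\Big)\e_2
\qquad\text{and}\qquad
\frac{h_3}{H}\,\e_1+\Big(1-\frac{h_3}{H}\Big)\e_3 .
\]
The map $\varphi$ is continuous. If $h_2=0$, the first report is $\e_2$. If
$h_3=0$, the second report is $\e_3$. If $h_1=0$, then $H\in\{h_2,h_3\}$, and one
of the two reports is $\e_1$. By Lemma~\ref{lem:excess}, $h_j=0$ therefore
implies $\varphi_j(\h)>1/3$.

By Lemma~\ref{lem:brouwer}(a), one of these profiles has outcome $\cc$. Let $\w$
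be the common report of $S$ in that profile, so that $w_3=0$. By
Lemma~\ref{lem:group}(b), the outcome remains $\cc$ when the voters outside $S$
switch to $\cc$. Hence $\cc\in O_S$, and Lemma~\ref{lem:group}(a) gives
$d(\w,\cc)\le d(\w,\y)$ for all $\y\in O_S$. By~\eqref{eq:distance}, this is
inequality~\eqref{eq:side}.
\end{proof}

\begin{lemma}\label{lem:cycle}
After possibly exchanging the names of projects $2$ and $3$, the following holds
for every coalition $S$ and project $j$. If $\y\in O_S$ has $y_j=1/3+s$ with
$0<s\le1/6$, then $\y=\cc+s(\e_j-\e_{j+1})$.
\end{lemma}

\begin{proof}
Fix a coalition $S$. First, no $\y\in O_S$ has two coordinates above $1/3$.
Indeed, suppose that $y_j,y_k>1/3$, and apply Lemma~\ref{lem:side} to the third
project $l$. Both terms of~\eqref{eq:side} are nonnegative. One of them is
positive, because $\max\{w_j,w_k\}\ge1/2$. This is a contradiction.

Next, let $O_S^j=\{\y\in O_S:1/3<y_j\le1/2\}$. The set $O_S$ is a continuous
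image of a connected set. It contains $\cc$, and by Lemma~\ref{lem:excess} it
contains a point with $y_j>1/3$. So $O_S^j$ is nonempty. For $k\ne j$, say that
$j$ \emph{draws from} $k$ if every point of $O_S^j$ has the form
$\cc+s(\e_j-\e_k)$. As $O_S^j$ is nonempty, $j$ draws from at most one project.

We claim that in each pair $\{j,k\}$ of projects, one draws from the other. Let
$l$ be the third project, and take $\w$ from Lemma~\ref{lem:side}. Name the pair
so that $w_j\ge1/2$, and let $\y\in O_S^j$. By the first paragraph,
$y_k,y_l\le1/3$. In~\eqref{eq:side}, the term of $j$ equals $y_j-1/3$, and the
term of $k$ is at least $y_k-1/3$. Thus $y_j+y_k\le2/3$, that is, $y_l\ge1/3$.
Hence $y_l=1/3$, and $j$ draws from $k$.

There are three pairs, and each project draws from at most one other. So either
every $j$ draws from $j+1$, or every $j$ draws from $j-1$. We call this the
orientation of $S$.

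If $S\subset S'$ are coalitions, then
$\emptyset\ne O_S^1\subseteq O_{S'}^1$, so $S$ and $S'$ have the same
orientation. Any coalition can be turned into any other by alternately adding and
removing one voter. Hence all coalitions have the same orientation. Exchanging
the names of projects $2$ and $3$ reverses it.
\end{proof}

Renaming the projects preserves all our assumptions on $g$. We use the names
given by Lemma~\ref{lem:cycle} in the rest of the section.

\subsection{Completing the Proof}

Fix $\epsilon\in(0,1/6]$ such that $\beta<8/3-2\epsilon$, and define
\[
\p_j=\Big(\frac13+\epsilon\Big)\e_j+\Big(\frac23-\epsilon\Big)\e_{j-1}.
\]
At the outcome $\cc$, a voter at $\p_j$ gains from a small transfer from project
$j+1$ to project $j$. A voter at $\p_{j+1}$ contributes $1/3-\epsilon$ to the
sum~\eqref{eq:excess} for project $j$. The next lemma combines these two facts.

\begin{lemma}\label{lem:patterns}
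We have $g(\V)\ne\cc$ if, for some project $j$,
\begin{enumerate}
\item[(a)] four voters report the same point of the segment between $\p_j$ and
$\e_j$, or
\item[(b)] three voters report $\p_j$ and two voters report $\p_{j+1}$.
\end{enumerate}
In both cases the remaining reports are arbitrary.
\end{lemma}

\begin{proof}
Suppose that $g(\V)=\cc$. In case (a), let $G=S$ be the set of the four voters.
In case (b), let $G$ be the set of the three voters at $\p_j$, and let $S$
consist of $G$ and the two voters at $\p_{j+1}$. In both cases $S$ is a
coalition, and the common report $\w$ of $G$ satisfies $w_j\ge1/3+\epsilon$ and
$w_{j+1}=0$. By Lemma~\ref{lem:group}(b), we may assume that all voters outside
$S$ report $\cc$.

If the voters of $G$ switch to $\e_j$, project $j$ receives more than $1/3$. In
case (a), this is stated in Lemma~\ref{lem:excess}. In case (b), the left-hand
side of~\eqref{eq:excess} would otherwise be at least
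\[
3\cdot\frac23+2\Big(\frac13-\epsilon\Big)=\frac83-2\epsilon>\beta .
\]

Now move the common report of $G$ continuously from $\w$ to $\e_j$. At some point
the outcome $\y$ has $y_j=1/3+s$ with $0<s\le\epsilon$. Since $\y\in O_S$,
Lemma~\ref{lem:cycle} gives $\y=\cc+s(\e_j-\e_{j+1})$. Therefore
$d(\w,\y)=d(\w,\cc)-2s$. Changing the reports of $G$ back to $\w$ thus moves the
outcome away from $\w$, which contradicts Lemma~\ref{lem:group}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We define a profile $\V(\h)$ that depends continuously on $\h\in\D$. Let
\[
\mu_j=\frac{(h_j-1/6)^+}{\sum_k(h_k-1/6)^+},\qquad
\tau=\min\Big\{1,\,6\min_kh_k\Big\},\qquad
\w^j=\tau\,\p_j+(1-\tau)\,\e_j .
\]
Cut $[0,1]$ into three consecutive closed intervals $I_1,I_2,I_3$ of lengths
$\mu_1,\mu_2,\mu_3$. Voter $i$ owns the cell $C_i=[(i-1)/9,\,i/9]$ and reports
\[
\vv_i(\h)=9\sum_j|C_i\cap I_j|\;\w^j,
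\]
where $|\cdot|$ denotes length. In particular, she reports $\w^j$ if
$C_i\subseteq I_j$. We show that the continuous map $\varphi(\h)=g(\V(\h))$
avoids $\cc$.

\textbf{Case 1:} $\tau<1$. Then some $\mu_k$ is zero. Let $h_j$ be a largest
coordinate of $\h$. The interval $I_j$ has length at least $1/2$ and contains an
endpoint of $[0,1]$, so it contains four whole cells. Four voters therefore
report $\w^j$, and $\varphi(\h)\ne\cc$ by Lemma~\ref{lem:patterns}(a).

\textbf{Case 2:} $\tau=1$. There are two cut points, so at least seven voters
report one of $\p_1,\p_2,\p_3$. Let $a_j$ be the number of voters who report
$\p_j$. If some $a_j\ge4$, Lemma~\ref{lem:patterns}(a) applies. Otherwise all
$a_j$ are at most $3$ and their sum is at least $7$. Then either two of them
equal $3$, or they are $3,2,2$ in some order. Any two projects are consecutive on
the cycle, so in both situations some $j$ has $a_j=3$ and $a_{j+1}\ge2$. Hence
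Lemma~\ref{lem:patterns}(b) applies, and again $\varphi(\h)\ne\cc$.

Finally, let $\h\in\partial\D$, and let $h_j\ge1/2$ be a largest coordinate. Here
$\tau=0$, so by Case 1 four voters report $\w^j=\e_j$. Lemma~\ref{lem:excess}
gives $\varphi_j(\h)>1/3$. By Lemma~\ref{lem:brouwer}(b), the map $\varphi$ takes
the value $\cc$. This contradiction shows that $\alpha\ge16q/(3n)$.
\end{proof}

Theorems~\ref{thm:properties}, \ref{thm:upper} and~\ref{thm:lower} together
determine the optimum.

\begin{corollary}
Let $\alpha_n$ be the infimum of all $\alpha$ for which some continuous truthful
mechanism for three projects and $n$ voters is $\alpha$-approximate. Then
\[
\frac{16}{27}\Big(1-\frac8n\Big)\le\alpha_n\le\frac{16}{27},
\]
and $\alpha_n=16/27$ whenever $9$ divides $n$. The same holds if the mechanism is
also required to be anonymous and proportional.
\end{corollary}

\section{Discussion}\label{sec:discussion}

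For three projects, the best guarantee that continuous, anonymous and truthful
mechanisms can give for all $n$ is $2/3$ with neutrality~\cite{FS,BFSU} and
$16/27$ without it. Dropping anonymity as well brings no further gain. The
asymmetry that we need is small, since the Capped Cycle mechanism commutes with
cyclic shifts of the projects. If a fair coin picks the direction of the cycle,
the resulting lottery is neutral, and each of its two realizations is truthful
and $16/27$-approximate.

Our lower bound uses continuity in an essential way. For arbitrary deterministic
truthful mechanisms, the best guarantee over all $n$ now lies between $1/2$ and
$16/27$, and we do not know whether a discontinuous mechanism can beat ours. We
have also not determined $\alpha_n$ exactly when $9$ does not divide $n$.

Finally, both halves of the analysis rely on the fact that any two of three
projects are neighbors on a cycle. Finding the optimal loss of continuous
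truthful mechanisms for four or more projects will need further ideas.

\end{document}
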